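\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
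\newcommand{\dH}{d_{\mathrm H}}

\title{On the Convergence of Conditional Distributions\\ and Optimal Stratification for Tame Nonlinear Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance removed by stratifying a Monte Carlo simulation along a factor is determined by the conditional expectation of the payoff given that factor.
Conditioning, however, is discontinuous in the factor, and a sequence of $\sigma$-fields need not have a convergent subsequence.
We study both problems for functions of a finite-dimensional uniform or Gaussian input that range over a family definable in an o-minimal structure, such as the neural networks of a fixed standard architecture with arbitrary weights.
Every sequence of such factors has a subsequence along which all conditional distributions converge, and the limiting $\sigma$-field is generated by the Hausdorff limits of the level sets.
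For a convergent sequence of such factors, we give a necessary and sufficient condition on the level sets for continuity of the conditional distributions.
It covers singular limits, and it always holds when the limit has a density.
These results follow from an inequality, optimal up to a logarithmic factor, that controls conditional expectations of bounded Lipschitz or definable payoffs by distances between level sets.
As applications, we prove a polynomial learning rate for the stratification of such payoffs and, in continuous-time Gaussian models, the existence of an optimal factor among the limits of a fixed architecture applied to a fixed number of Wiener integrals.
\end{abstract}

\noindent\textbf{MSC 2020.} Primary 60B10; Secondary 03C64, 65C05, 68T07, 91G60

\noindent\textbf{JEL classification.} C15; C45; G13

\section{Introduction}\label{sec:intro}

The price of a derivative is typically the expectation of a discounted payoff $G$ that can be simulated but not integrated explicitly.
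Stratified sampling improves the simulation by dividing the range of a low-dimensional factor $Y$ into cells and sampling each cell separately.
With proportional allocation and ever finer cells, the variance per sample falls from $\Var(G)$ to $\Var(G)-J(Y)$, where
\begin{equation*}
J(Y)\coloneqq\Var\bigl(\E[G\mid\sigma(Y)]\bigr).
\end{equation*}
The factor is usually linear in the driving Gaussian noise, and is found by asymptotic analysis \citep{GHS99} or adaptively \citep{EFJM11}.
Nonlinear strata have been built from normalising flows by \citet{Lorek26}.

Any numerical search for a good factor raises the question of how conditioning reacts when the factor moves.
Our starting point is the work of \citet{AC26}, who consider vectors of Wiener integrals.
They prove that conditional expectations and distributions converge if the integrands converge and the covariance matrices eventually have the rank of their limit, and they show that continuity can fail when the rank drops.
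Among the questions they leave open are which rank-changing limits preserve continuity, what happens for nonlinear factors, and what can be said statistically about a learned factor.

The relevant topology on $\sigma$-fields is the strong topology of \citet{Kudo74}.
Abstract convergence criteria are given by \citet{Fetter77} and \citet{ABP98}; see \citet{Vidmar18} for further references.
This topology is not compact, and its compactification contains objects that are no longer $\sigma$-fields \citep{Artstein01}.
For nonlinear maps with a non-degenerate limit, Sobolev convergence yields convergence of image measures in total variation \citep{ABP99,NNP13}.
Such results require the derivatives to converge, and they do not apply at singular limits or when the parameters of a network diverge.

We show that one structural assumption removes these restrictions.
We call a family of maps \emph{tame} if it is definable in an o-minimal structure, jointly in the input and the parameter.
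Polynomials of bounded degree are tame, and so are the standard feedforward architectures of fixed size, without any bound on the weights \citep{Kratsios26}.
A conditional distribution given $Y$ lives on a fibre, that is, a level set of $Y$, and its density there depends on the derivative of $Y$.
In general, therefore, two factors can have nearby fibres and very different conditional distributions.
Within a tame family this cannot happen.
Let $\xi$ be uniform on $(0,1)^m$, write $\Gamma_Y(x)$ for the closed fibre of $Y$ through $x$, and let $\dH$ be the Hausdorff distance.
For $f$ bounded and either Lipschitz or definable, we prove that
\begin{equation}\label{eq:intro}
\bigl\|\E[f(\xi)\mid Y(\xi)]-\E[f(\xi)\mid Y'(\xi)]\bigr\|_2^2
\le C\Bigl(\eta\log^m\frac1\eta+\Prob\bigl(\dH(\Gamma_Y(\xi),\Gamma_{Y'}(\xi))\ge\eta\bigr)\Bigr)
\end{equation}
for all $\eta\in(0,1/3]$ and all members $Y,Y'$ of the family.
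The constant depends on the family and on $f$, and is not explicit.
No continuity, rank or non-degeneracy condition is imposed on the factors.

The closest earlier results in tame geometry concern parametric integrals.
For globally subanalytic data, these are definable in a larger o-minimal structure \citep{CLR00,CM11}, which offers another route to compactness in that case.
That theory does not cover sigmoid or softmax networks with unbounded weights.
\citet{KM97} approximate volumes by definable functions up to an additive error, which does not by itself control a ratio of two small integrals.
Our proof controls this ratio by combining two known devices.
The first is to bound the volume of a tame section of the fibres, as in the quantitative Sard theorem of \citet{Yomdin83}.
The second is the layer decomposition behind slice sampling \citep{Neal03}.
To identify limits, we use the theorem of \citet{MS94}, which is the standard tool for Hausdorff limits of definable sets \citep{vdD05}.

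Our contributions are as follows.
\begin{enumerate}[label=\Roman*.]
\item We prove \eqref{eq:intro}, together with a one-sided version in which the second $\sigma$-field is arbitrary (Theorem~\ref{thm:fibre}).
The power of $\eta$ is optimal.
\item For tame families on a finite-dimensional sample space, we characterise exactly when convergence in probability of the factors carries over to the conditional distributions (Theorem~\ref{thm:criterion}).
We show that the generated $\sigma$-fields form a relatively compact set, and that every limit is generated by a definable factor with the same number of coordinates (Theorem~\ref{thm:selection}).
Conditioning is then continuous in the parameter on each of finitely many pieces, which do not depend on the payoff (Corollary~\ref{cor:pieces}).
\item For bounded Lipschitz or definable payoffs, we show that $J$ has a linear modulus of continuity in the fibres, and that empirical risk minimisation approaches the best value of $J$ in a tame family at a polynomial rate.
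For tame functions of a fixed number of Wiener integrals with arbitrary integrands, we prove continuity at every limit that has a density, and the existence of an optimal factor in the closure of the class (Theorem~\ref{thm:wiener}).
\end{enumerate}

Section~\ref{sec:setting} describes the setting.
Section~\ref{sec:regularity} proves the main inequality, and Section~\ref{sec:convergence} derives the convergence theory from it.
Section~\ref{sec:applications} contains the applications to stratification, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Tame stratification factors}\label{sec:setting}

We fix $m,q\in\mathbb N$.
Until Section~\ref{sec:wiener}, the sample space is $\Omega\coloneqq(0,1)^m$ with its Borel $\sigma$-field and the Lebesgue measure $\lambda$.
Distances are taken in the maximum norm $|\cdot|$, and $\Q_N$ is the partition of $\Omega$ into $N^m$ cubes of side $1/N$.
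Sub-$\sigma$-fields are identified up to null sets.
We write $P_\A$ for conditional expectation given $\A$, and $P_Y$ if $\A=\sigma(Y)$.
We say that $\A_n\to\A$ if $P_{\A_n}f\to P_\A f$ in $L^2$ for every $f\in L^2$.
Testing against a countable convergence-determining class shows that the conditional distributions of any random vector then converge weakly in probability, as in \citet[Theorem~3.7]{AC26}.

Given $\A$, an \emph{$\A$-pair} is a pair $(\xi,\xi')$ of uniform points of $\Omega$ such that $\E[g(\xi')\mid\xi]=P_\A g(\xi)$ for all bounded Borel $g$.
It is obtained by drawing $\xi$ and then drawing $\xi'$ from the conditional distribution given $\A$.
If $Z$ is $\A$-measurable with values in a Polish space, then $Z(\xi)=Z(\xi')$ almost surely.
By Jensen's inequality,
\begin{equation}\label{eq:pair}
\|g-P_\A g\|_1\le\E|g(\xi)-g(\xi')|.
\end{equation}
We will also use that any two orthogonal projections satisfy
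\begin{equation}\label{eq:proj}
\|Pf-P'f\|_2^2=\langle(\Id-P')Pf,f\rangle+\langle(\Id-P)P'f,f\rangle.
\end{equation}

An \emph{o-minimal structure} specifies, for every $k$, a Boolean algebra of \emph{definable} subsets of $\R^k$.
These include the semialgebraic sets and are stable under products and projections, and every definable subset of $\R$ is a finite union of points and intervals.
A map is definable if its graph is.
Any object obtained from definable ones by a first-order formula is definable, for instance a closure, an image, a supremum or a derivative.
We fix an o-minimal structure in which $\exp$ and the standard normal distribution function $\Phi$ are definable.
Every o-minimal structure can be enlarged to such a structure \citep{Speissegger99}.

A family of sets or maps is \emph{tame}, or \emph{uniformly definable}, if it is definable jointly in its variables and finitely many real parameters.
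Throughout, $(Y_\theta)_{\theta\in\Theta}$ is a tame family of maps $Y_\theta:\Omega\to\R^q$ with $\Theta\subseteq\R^p$.
The closed fibre of $Y$ through $x$ is
\begin{equation*}
\Gamma_Y(x)\coloneqq\overline{\{x'\in\Omega:Y(x')=Y(x)\}}\subseteq[0,1]^m.
\end{equation*}
A \emph{test class} is either a tame family of functions $\Omega\to[-1,1]$, or the class of all $1$-Lipschitz functions $\Omega\to[-1,1]$.
Constants $C$ depend on the families under discussion, but never on their individual members.

\begin{example}
Applying $\Phi^{-1}$ to each coordinate turns a uniform point of $\Omega$ into a standard Gaussian vector, and this map is definable.
Tame families on Gaussian space are therefore included.
Examples are the networks of a fixed architecture built from affine, ReLU, threshold, sigmoid, GELU and softmax units, with $\theta$ ranging over all weights.
Payoffs computed by a fixed discretisation scheme from algebraic operations, exponentials and indicators of inequalities are definable as well.
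For instance, the discretised autocallable of \citet[Section~4.2]{AC26} is bounded and definable.
\end{example}

We use the following facts.
The first three can be found in \citet{vdD98}.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} A definable set is a finite disjoint union of cells, and in particular is Borel.
A coordinate projection maps each cell of dimension $d$ homeomorphically onto an open subset of $\R^d$.
The non-empty sections of a cell over its first coordinates are cells, all with the same dimension and the same projection.
A definable subset of $\R^k$ is null if and only if it has empty interior, if and only if its dimension is less than $k$.
Its boundary is always null.
A definable map on a subset of $\R^k$ is $C^1$ near every point outside a definable null set.
For a definable map, the values whose fibre has dimension $d$ form a definable set $E$, and the preimage of $E$ has dimension $d+\dim E$.
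\item\label{T2} The members of a tame family of sets have a bounded number of connected components.
In particular, the discrete members are finite, with bounded cardinality.
\item\label{T3} A tame family of non-empty sets has a definable selection, and a definable equivalence relation has a definable set of representatives.
\item\label{T4} In a tame family of subsets of a fixed bounded set, each member of dimension at most $d$ can be covered by $C\eta^{-d}$ balls of radius $\eta$, for every $\eta\in(0,1]$ \citep[Chapter~5]{YC04}.
\item\label{T5} If $(E_\theta)$ is a tame family of sets, $(\theta_n)$ is any sequence of parameters and $\mathcal U$ is an ultrafilter on $\mathbb N$, then the set of $x$ with $\{n:x\in E_{\theta_n}\}\in\mathcal U$ is definable \citep{MS94}.
\item\label{T6} Any $n$ members of a tame family of subsets of $\R^k$ generate a partition with at most $Cn^k$ atoms \citep{Basu10,JL10}.
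\end{enumerate}

For $h:\Omega\to\R$, put $\osc_\eta h(x)\coloneqq\sup\{|h(x)-h(x')|:x'\in\Omega,\ |x-x'|\le\eta\}$.

\begin{lemma}\label{lem:osc}
The members $h$ of a tame family of functions $\Omega\to[-1,1]$ satisfy $\int_\Omega\osc_\eta h\dd\lambda\le C\eta$ for $\eta\in(0,1]$.
In particular, the family is relatively compact in $L^1$.
\end{lemma}

\begin{proof}
If $t$ lies strictly between $h(x)$ and $h(x')$, then the segment from $x$ to $x'$ meets the boundary $E_t$ of $\{h>t\}$.
Hence $\osc_\eta h(x)\le\int_{-1}^1\one_{\{\dist(x,E_t)\le\eta\}}\dd t$.
The sets $E_t$ form a tame family and have dimension at most $m-1$, so their $\eta$-neighbourhoods have measure at most $C\eta$ by \ref{T4}.
This proves the bound.
It follows that $h$ is within $C/N$ in $L^1$ of the function obtained by averaging it over the cubes of $\Q_N$, so the family is totally bounded.
\end{proof}

\section{Regularity of conditional expectations}\label{sec:regularity}

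Integration does not preserve definability in a given structure, so Lemma~\ref{lem:osc} cannot be applied to $P_Yf$.
In this section, we show that its conclusion nevertheless survives up to a logarithm.
We write $Y$ for an arbitrary member of $(Y_\theta)$.
The first step is a reduction to submersions.

\begin{lemma}\label{lem:pieces}
There are $\ell\in\mathbb N$, integers $0\le r_i\le\min(m,q)$, coordinate projections $\pi_i:\R^q\to\R^{r_i}$ and uniformly definable disjoint sets $E_i\subseteq\R^q$, $i=1,\dots,\ell$, with the following properties.
The map $\pi_i$ is injective on $E_i$, the sets $U_i\coloneqq Y^{-1}(E_i)$ cover almost all of $\Omega$, and almost every point of $U_i$ has an open neighbourhood contained in $U_i$ on which $\pi_i\circ Y$ is a $C^1$ submersion.
\end{lemma}

\begin{proof}
Let $O_r$ be the set of points near which $Y$ is $C^1$ of constant rank $r$.
The union of these sets is open, dense and definable, so it has full measure.
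By the constant rank theorem and \ref{T1}, every non-empty definable open subset of $O_r$ has an image of dimension $r$.
Thus $O_r\cap Y^{-1}(E)$ is null whenever $E$ is definable of dimension less than $r$.
The sets $V_r\coloneqq Y(O_r)\setminus\bigcup_{r'<r}Y(O_{r'})$ are disjoint, and it follows that $Y^{-1}(V_r)=O_r$ up to a null set.

For each $r$, decompose $\{(\theta,y):y\in V_r\}$ into cells, and keep those whose non-empty sections over $\theta$ have dimension $r$.
These sections are the sets $E_i$, with $r_i=r$ and $\pi_i$ given by \ref{T1}.
The discarded sections have null preimages.
If the last assertion failed, then $U_i\cap O_{r_i}$ would contain a ball on which $\pi_i\circ Y$ has constant rank less than $r_i$.
The image of this ball under $\pi_i\circ Y$ would have dimension less than $r_i$.
This is impossible, because its image under $Y$ has dimension $r_i$ and $\pi_i$ is injective on $E_i$.
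\end{proof}

For a $C^1$ map $Z$ with values in $\R^r$ and a set $A\subseteq\{1,\dots,m\}$ of cardinality $r$, let $\partial_AZ$ be the square matrix of derivatives in the variables indexed by $A$.
We put $\Delta\coloneqq\max_A|\det\partial_AZ|$.
If $r=0$, then $\Delta=1$ and $\R^0$ is a point of mass one.
The density of a conditional distribution on its fibre is governed by $1/\Delta$.
The next lemma shows that even the supremum of $1/\Delta$ over the fibre is integrable, with a uniform bound.

\begin{lemma}\label{lem:envelope}
Let $Z:U\to\R^r$ range over a tame family of $C^1$ submersions on open subsets of $\Omega$, and put $W(y)\coloneqq\sup\{1/\Delta(x):x\in U,\ Z(x)=y\}$.
Then $\int_{Z(U)}W(y)\dd y\le C$.
\end{lemma}

\begin{proof}
We may assume $r\ge1$.
By \ref{T3}, for each $t>0$ there is a map $s:Z(U)\to U$ with $Z(s(y))=y$ and $1/\Delta(s(y))\ge\frac12\min(W(y),t)$, and these maps form a tame family with $t$ as an additional parameter.
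Near almost every $y$, the map $s$ is $C^1$.
Writing $s_A$ for its coordinates in $A$, the chain rule and the Cauchy--Binet formula give
\begin{equation*}
1=\sum_A\det\partial_AZ(s(y))\,\det\partial s_A(y)\le\Delta(s(y))\sum_A|\det\partial s_A(y)|.
\end{equation*}
On the open set where $s$ is $C^1$ and $\det\partial s_A\ne0$, the fibres of $s_A$ are discrete, so they have at most $C$ points by \ref{T2}.
Since $s_A$ takes values in $(0,1)^r$, the area formula yields $\int|\det\partial s_A|\dd y\le C$.
Hence $\int\min(W,t)\dd y\le C$ with $C$ independent of $t$, and we let $t\to\infty$.
\end{proof}

We can now represent the conditional distribution by rejection sampling.
In the following statement, $X$ is the proposal, $w$ is the acceptance probability, and $1/B$ is the expected number of trials.

\begin{proposition}\label{prop:rejection}
There are uniformly definable maps $X:\Omega\times\Omega\to\Omega$ and $w:\Omega\times\Omega\to[0,1]$, depending on their first argument $x$ only through $Y(x)$, such that $B(x)\coloneqq\int_\Omega w(x,z)\dd z$ satisfies $\int_\Omega B^{-1}\dd\lambda\le C$ and, for every bounded Borel $f$,
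\begin{equation}\label{eq:rejection}
P_Yf(x)=\frac1{B(x)}\int_\Omega f(X(x,z))\,w(x,z)\dd z\qquad\text{for almost every }x.
\end{equation}
Moreover, for every $N\in\mathbb N$,
\begin{equation}\label{eq:smallball}
\sum_{Q\in\Q_N}\|P_Y\one_Q\|_2^2\le CN^{q-m}.
\end{equation}
\end{proposition}

\begin{proof}
Fix one of the sets $U=U_i$ from Lemma~\ref{lem:pieces}, and write $r=r_i$ and $Z=\pi_i\circ Y$.
Then $U\in\sigma(Y)$, and $Y$ and $Z$ generate the same $\sigma$-field on $U$.
Let $U^\circ$ be the largest open subset of $U$ on which $Z$ is a $C^1$ submersion, and define $W$ from the restriction of $Z$ to $U^\circ$.
For $x\in U^\circ$, let $A(x)$ be the first index set, in a fixed order, that attains $\Delta(x)$.

For given $A$, $y\in\R^r$ and $\bar z\in(0,1)^{m-r}$, the set
\begin{equation*}
\{x\in U^\circ:Z(x)=y,\ A(x)=A,\ x_{A^c}=\bar z\}
\end{equation*}
is discrete by the inverse function theorem, so it has boundedly many points.
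Listing these points lexicographically, for each $A$, gives uniformly definable partial maps $X_1(y,\bar z),\dots,X_L(y,\bar z)$.
Each of them belongs to a fixed $A$, and we take $L=1$ if $r=0$.
We apply the area formula in the variables $x_A$ for fixed $x_{A^c}$, integrate over $x_{A^c}$ and sum over $A$.
For bounded Borel $\varphi$, this gives
\begin{equation}\label{eq:area}
\int_U\varphi\dd\lambda=\int_{Z(U^\circ)}\int_{(0,1)^{m-r}}\sum_{j=1}^L\frac{\varphi}{\Delta}\bigl(X_j(y,\bar z)\bigr)\dd\bar z\dd y,
\end{equation}
where undefined terms are omitted.

For $x\in U$ and $z\in\Omega$, put $y=Z(x)$, $\bar z=(z_1,\dots,z_{m-r})$ and $j=\lceil Lz_m\rceil$.
If $z$ is uniform, then $\bar z$ and $j$ are uniform and independent.
Whenever $X_j(y,\bar z)$ is defined and $W(y)<\infty$, set
\begin{equation*}
X(x,z)\coloneqq X_j(y,\bar z),\qquad w(x,z)\coloneqq\frac1{W(y)\,\Delta(X(x,z))}\in(0,1].
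\end{equation*}
In all other cases, including $x\notin\bigcup_iU_i$, let $w=0$ and let $X$ be the centre of the cube.
By Lemma~\ref{lem:envelope}, $W$ is finite almost everywhere.
Regarding $X$, $w$ and $B$ as functions of $y$, we obtain from \eqref{eq:area} that
\begin{equation*}
\int_Uf\,h(Z)\dd\lambda=L\int_{Z(U^\circ)}h(y)W(y)\int_\Omega f(X)\,w\dd z\dd y
\end{equation*}
for bounded Borel $f$ and $h$.
The case $f=1$ shows that the image of $\lambda|_U$ under $Z$ has density $LWB$.
Hence $B>0$ almost everywhere on $U$, and $\int_UB^{-1}\dd\lambda\le L\int W\dd y\le C$.
The case of general $f$ then gives \eqref{eq:rejection} on $U$.

Finally, if $w(x,z)>0$ and $X(x,z)\in Q$, then $\bar z$ lies in a cube of side $1/N$ determined by $Q$ and $j$.
Thus $P_Y\one_Q\le N^{r-m}/B\le N^{q-m}/B$ on $U$.
Since $\|P_Y\one_Q\|_2^2=\int_QP_Y\one_Q\dd\lambda$, summing over $Q$ proves \eqref{eq:smallball}.
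\end{proof}

The numerator and denominator in \eqref{eq:rejection} are averages of bounded definable functions, so Lemma~\ref{lem:osc} controls their oscillation.
The denominator can still be small.
We remove this difficulty by a change of variables in which, after a definable normalisation, the denominator is at least one.
For $\eta\in(0,1/3]$, put
\begin{equation*}
\omega(\eta)\coloneqq\eta\log^m(1/\eta).
\end{equation*}

\begin{theorem}\label{thm:regularity}
Fix a tame family of factors and a test class.
For every factor $Y$ in the family, every $f$ in the test class and every $\eta\in(0,1/3]$, there are Borel functions $u:\Omega\to[-1,1]$ and $O:\Omega\to[0,\infty)$ such that
\begin{enumerate}[(a)]
\item $u$ is constant on every fibre of $Y$, and $\|P_Yf-u\|_1\le C\omega(\eta)$;
\item $\osc_\eta u\le O$ everywhere, and $\|O\|_1\le C\omega(\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
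Take $X$, $w$ and $B$ from Proposition~\ref{prop:rejection}, and fix $x$.
We replace the variables $z_m,\dots,z_1$, one at a time, by levels $s_m,\dots,s_1\in(0,1)$.
Put $w_m\coloneqq w(x,\cdot)$.
Given $w_j$ as a function of $(z_1,\dots,z_j,s_{j+1},\dots,s_m)$, define
\begin{equation*}
H_j\coloneqq\{z_j\in(0,1):w_j>s_j\},\qquad w_{j-1}\coloneqq s_j\cdot\operatorname{length}(H_j).
\end{equation*}
Both depend on $(z_1,\dots,z_{j-1},s_j,\dots,s_m)$.
Let $t_j\mapsto\zeta_j(t_j)$ be the quantile function of the uniform distribution on $H_j$, with $\zeta_j\equiv1/2$ if $H_j$ is null.
By \ref{T2}, $H_j$ consists of boundedly many points and intervals.
Their endpoints are uniformly definable, and hence so are $w_{j-1}$ and $\zeta_j$, jointly with $x$.
For bounded Borel $\varphi$, Fubini's theorem gives
\begin{equation*}
\int_0^1\varphi(z_j)\,w_j\dd z_j=\int_0^1\int_{H_j}\varphi(z_j)\dd z_j\dd s_j=\int_0^1\int_0^1\varphi(\zeta_j(t_j))\,w_{j-1}\dd t_j\,\frac{\mathrm ds_j}{s_j}.
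\end{equation*}
We apply this identity for $j=m,\dots,1$, and compose $X$ with the resulting substitutions.
This yields a uniformly definable map $\widetilde X:\Omega^3\to\Omega$ such that, with $\kappa(\mathrm ds)\coloneqq\prod_j\mathrm ds_j/s_j$,
\begin{equation}\label{eq:slice}
\int_\Omega g(X(x,z))\,w(x,z)\dd z=\int_\Omega\int_\Omega g(\widetilde X(x,s,t))\,w_0(x,s)\dd t\,\kappa(\mathrm ds)
\end{equation}
for all bounded Borel $g$.
Both $\widetilde X$ and $w_0$ depend on $x$ only through $Y(x)$.

We need two properties of $w_0$.
First, Markov's inequality gives $w_{j-1}\le\int_0^1w_j\dd z_j$, and therefore
\begin{equation}\label{eq:b}
b(x)\coloneqq\sup_{s\in\Omega}w_0(x,s)\le B(x).
\end{equation}
The function $b$ is uniformly definable.
Second, $w_{j-1}\le s_j$ for all $j$.
If $j<m$ and $w_{j-1}>0$, then $s_j<w_j\le s_{j+1}$ for some $z_j$.
By induction, $w_0(x,s)>0$ implies $s_1<\dots<s_m$.
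With $\Omega_\eta\coloneqq[\eta,1)^m$, the bound $w_0\le s_1$ thus gives
\begin{equation}\label{eq:tail}
\int_{\Omega\setminus\Omega_\eta}w_0(x,s)\,\kappa(\mathrm ds)\le\delta\coloneqq\int_0^\eta\log^{m-1}(1/s_1)\dd s_1\le C\omega(\eta).
\end{equation}

Let $v\coloneqq w_0/b\in[0,1]$, with $v=0$ where $b=0$, and define
\begin{equation*}
\alpha(x)\coloneqq\int_{\Omega_\eta}\int_\Omega f(\widetilde X(x,s,t))\,v(x,s)\dd t\,\kappa(\mathrm ds),\quad
\beta(x)\coloneqq\int_{\Omega_\eta}v(x,s)\,\kappa(\mathrm ds),\quad
u\coloneqq\frac{\alpha}{\beta\vee1}.
\end{equation*}
Then $|\alpha|\le\beta$, so $|u|\le1$, and $u$ is constant on every fibre of $Y$.
By \eqref{eq:rejection} and \eqref{eq:slice}--\eqref{eq:tail}, almost everywhere,
\begin{equation*}
|BP_Yf-b\alpha|\le\delta,\qquad 0\le B-b(\beta\vee1)\le\delta.
\end{equation*}
Since $B(P_Yf-u)=(BP_Yf-b\alpha)-u\,(B-b(\beta\vee1))$, we obtain $|P_Yf-u|\le2\delta/B$.
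The bound $\int B^{-1}\dd\lambda\le C$ now proves (a).

On the set $\{|\alpha|\le\beta\}$, the function $\alpha/(\beta\vee1)$ changes by at most $|\alpha-\alpha'|+|\beta-\beta'|$ between two points $(\alpha,\beta)$ and $(\alpha',\beta')$.
If the test class is tame, we may therefore take
\begin{equation*}
O\coloneqq\int_{\Omega_\eta}\int_\Omega\Bigl(2\osc_\eta v(\cdot,s)+\osc_\eta f(\widetilde X(\cdot,s,t))\Bigr)\dd t\,\kappa(\mathrm ds).
\end{equation*}
In the Lipschitz case, we replace the last oscillation by the sum of the oscillations of the coordinates of $\widetilde X(\cdot,s,t)$.
In both cases, the functions whose oscillations appear are bounded by one and form tame families, with $s$ and $t$ among the parameters.
Lemma~\ref{lem:osc} gives $\|O\|_1\le C\eta\,\kappa(\Omega_\eta)=C\omega(\eta)$.
\end{proof}

The main inequality follows.

\begin{theorem}\label{thm:fibre}
Fix a tame family of factors and a test class.
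Let $Y$ belong to the family, let $f$ belong to the test class, and let $\eta\in(0,1/3]$.
For every sub-$\sigma$-field $\A$ and every $\A$-pair $(\xi,\xi')$,
\begin{equation}\label{eq:master}
\|(\Id-P_\A)P_Yf\|_1\le C\omega(\eta)+2\,\Prob\bigl(\dist(\xi',\Gamma_Y(\xi))\ge\eta\bigr),
\end{equation}
where $C$ does not depend on $\A$.
If $Y'$ also belongs to the family, then
\begin{equation}\label{eq:twosided}
\|P_Yf-P_{Y'}f\|_2^2\le C\omega(\eta)+4\,\lambda\bigl(\dH(\Gamma_Y,\Gamma_{Y'})\ge\eta\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $u$ and $O$ from Theorem~\ref{thm:regularity}.
By \eqref{eq:pair}, the left-hand side of \eqref{eq:master} is at most $2\|P_Yf-u\|_1+\E|u(\xi)-u(\xi')|$.
If $\dist(\xi',\Gamma_Y(\xi))<\eta$, then there is $x\in\Omega$ with $Y(x)=Y(\xi)$ and $|x-\xi'|<\eta$.
On this event, $|u(\xi)-u(\xi')|=|u(x)-u(\xi')|\le O(\xi')$, and on its complement the difference is at most $2$.
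As $\xi'$ is uniform, this proves \eqref{eq:master}.

For $\A=\sigma(Y')$, we have $\xi'\in\Gamma_{Y'}(\xi)$ almost surely, so $\dist(\xi',\Gamma_Y(\xi))\le\dH(\Gamma_Y(\xi),\Gamma_{Y'}(\xi))$.
The same holds with $Y$ and $Y'$ interchanged, and \eqref{eq:proj} gives \eqref{eq:twosided}.
\end{proof}

For a definable payoff $G$, the indicators $\one_{\{G\le t\}}$ form a test class.
Thus \eqref{eq:twosided} also bounds the mean squared difference of the conditional distribution functions of $G$, uniformly in $t$.

\begin{example}\label{ex:sharp}
The function $\omega$ cannot be replaced by a function that is $o(\eta)$.
Let $m=q=1$, $f=\one_{(1/2,1)}$ and $Y(x)=x$.
For small $\varepsilon>0$, let $Y^\varepsilon$ equal $1/2$ on $(1/2-\varepsilon,1/2+\varepsilon)$ and agree with $Y$ elsewhere.
Then $\dH(\Gamma_Y,\Gamma_{Y^\varepsilon})\le2\varepsilon$ everywhere, whereas
\begin{equation*}
\|P_Yf-P_{Y^\varepsilon}f\|_2^2=\Var(P_Yf)-\Var(P_{Y^\varepsilon}f)=\varepsilon/2.
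\end{equation*}
The same example works in any dimension if the other coordinates are ignored.
\end{example}

\section{Convergence of conditional distributions}\label{sec:convergence}

We begin with two examples showing that the results of this section fail if each factor is definable but the complexity is allowed to grow.

\begin{example}
Let $m=2$ and write $\{t\}$ for the fractional part of $t$.
The semialgebraic factors $Y_n(x)=(\lfloor nx_1\rfloor+x_2)/n$ converge uniformly to $Y(x)=x_1$, which has a density.
Nevertheless, $x_2=\{nY_n\}$ is a function of $Y_n$ and is independent of $Y$, so $\sigma(Y_n)\not\to\sigma(Y)$.
For $Y_n(x)=x_2+\{nx_1\}$, symmetry gives $P_{Y_n}x_2=Y_n/2$.
This sequence has no $L^2$-convergent subsequence, so $(\sigma(Y_n))$ has no convergent subsequence at all.
\end{example}

For a sequence $(Y_n)$ in a tame family, we abbreviate $P_n\coloneqq P_{Y_n}$ and $\Gamma_n\coloneqq\Gamma_{Y_n}$.
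The next theorem says that conditioning is continuous exactly when a typical point of the limiting fibre is approached by the approximating fibre.

\begin{theorem}\label{thm:criterion}
Let $(Y_n)$ be a sequence in a tame family that converges in probability to $Y$, and let $(\xi,\xi')$ be a $\sigma(Y)$-pair.
Then $\sigma(Y_n)\to\sigma(Y)$ if and only if
\begin{equation}\label{eq:criterion}
\dist(\xi',\Gamma_n(\xi))\to0\qquad\text{in probability}.
\end{equation}
The same equivalence holds if $Y$ takes values in a Polish space and is the limit in probability of arbitrary $\sigma(Y_n)$-measurable maps $Z_n$.
\end{theorem}

\begin{proof}
We prove the second statement, which contains the first.
For bounded continuous $h$, we have $\|(\Id-P_n)h(Y)\|_2\le\|h(Y)-h(Z_n)\|_2\to0$.
By density, $(\Id-P_n)P_Yf\to0$ for every $f\in L^2$.
Assume \eqref{eq:criterion}, and let $f$ be Lipschitz.
Letting $n\to\infty$ and then $\eta\to0$ in \eqref{eq:master} shows that $(\Id-P_Y)P_nf\to0$ in $L^1$.
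Hence $P_nf\to P_Yf$ in $L^2$ by \eqref{eq:proj}, and this extends to all $f\in L^2$ by density.

Conversely, assume that $\sigma(Y_n)\to\sigma(Y)$, and fix $N$.
For $Q\in\Q_N$, the set $H_{n,Q}\coloneqq\{x:Y_n(x)\notin Y_n(Q)\}$ belongs to $\sigma(Y_n)$ and is disjoint from $Q$.
Thus $P_n\one_Q=0$ almost everywhere on it.
If $\dist(\xi',\Gamma_n(\xi))>1/N$, then the fibre through $\xi$ misses the cube containing $\xi'$.
Consequently,
\begin{equation}\label{eq:miss}
\Prob\bigl(\dist(\xi',\Gamma_n(\xi))>1/N\bigr)\le\sum_{Q\in\Q_N}\Prob(\xi\in H_{n,Q},\ \xi'\in Q).
\end{equation}
The summand equals $\int_{H_{n,Q}}(P_Y\one_Q-P_n\one_Q)\dd\lambda$, which tends to zero.
\end{proof}

\begin{corollary}\label{cor:density}
If a sequence $(Y_n)$ in a tame family converges in probability to $Y$, and $Y$ has a Lebesgue density on $\R^q$, then $\sigma(Y_n)\to\sigma(Y)$.
\end{corollary}

\begin{proof}
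It suffices to show that each summand in \eqref{eq:miss} tends to zero.
Fix $Q$, $R>0$ and $\delta\in(0,1]$.
Since $Y(\xi)=Y(\xi')$, both $Y_n(\xi)$ and $Y_n(\xi')$ lie within $\delta$ of $Y(\xi)$ with probability tending to one.
If, in addition, $\xi\in H_{n,Q}$ and $\xi'\in Q$, then exactly one of these two points belongs to $Y_n(Q)$.
Hence $Y(\xi)$ lies within $\delta$ of the boundary of $Y_n(Q)$.
These boundaries form a tame family of sets of dimension less than $q$.
By \ref{T4}, their $\delta$-neighbourhoods meet $[-R,R]^q$ in sets of measure at most $C_R\delta$, uniformly in $n$.
The upper limit of the summand is therefore at most
\begin{equation*}
\Prob(|Y(\xi)|>R)+\sup\{\Prob(Y(\xi)\in E):E\text{ Borel of Lebesgue measure at most }C_R\delta\}.
\end{equation*}
We let $\delta\to0$, using absolute continuity, and then $R\to\infty$.
\end{proof}

\begin{example}
Let $\zeta$ be a standard Gaussian vector.
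Condition \eqref{eq:criterion} may be checked in Gaussian coordinates, since $\Phi^{-1}$ is a homeomorphism and the law of $\xi'$ does not depend on $n$.
Let $Y_n=A_n\zeta$ for matrices $A_n\to A$.
Then $\zeta'-\zeta$ is a non-degenerate Gaussian vector in $\ker A$, and the condition reads $\dist(\zeta'-\zeta,\ker A_n)\to0$.
It holds if and only if $A_n$ eventually has the rank of $A$.
This is the hypothesis of \citet[Theorem~3.4]{AC26}.

For nonlinear factors, preservation of the covariance rank is neither necessary nor sufficient.
Let $\zeta$ be scalar.
For $Y_n=(\zeta,\zeta^2/n)$, the rank drops in the limit, but the $\sigma$-field does not change.
For $Y_n=(\zeta^2,\zeta^4+\zeta/n)$, the limiting covariance matrix is invertible.
Here the fibres of $Y_n$ are points and $\zeta'=-\zeta$ with probability $1/2$, so \eqref{eq:criterion} fails.
\end{example}

We next describe what happens when \eqref{eq:criterion} fails, or when the factors do not converge at all.
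Let $\mathcal K$ be the compact space of non-empty closed subsets of $[0,1]^m$.
Its metric is $\dH(K,K')=\sup_{a\in\Omega}|\dist(a,K)-\dist(a,K')|$, so its Borel $\sigma$-field is generated by the functions $K\mapsto\dist(a,K)$.
In particular, $\Gamma_Y:\Omega\to\mathcal K$ is $\sigma(Y)$-measurable for definable $Y$.

\begin{theorem}\label{thm:selection}
Let $(Y_n)$ be any sequence in a tame family of maps $\Omega\to\R^q$.
\begin{enumerate}[(a)]
\item Along a subsequence, $\Gamma_n(x)$ converges in $\mathcal K$ for almost every $x$.
\item If $\Gamma_n\to\Gamma$ almost everywhere, then $\sigma(Y_n)\to\sigma(\Gamma)$.
\item In that case, $\sigma(\Gamma)=\sigma(Y_*)$ for a definable map $Y_*:\Omega\to\R^q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D_n(x,a)\coloneqq\dist(a,\Gamma_n(x))\in[0,1]$.
These functions are uniformly definable and $1$-Lipschitz in $a$.
By Lemma~\ref{lem:osc} and a diagonal argument, there is a subsequence along which, for almost every $x$, $D_n(x,a)$ converges for all rational $a\in\Omega$.
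The convergence is then uniform in $a$, so $\Gamma_n(x)$ is a Cauchy sequence.
This proves (a).

For (b), let $(\xi,\xi')$ be a $\sigma(\Gamma)$-pair.
Since $\xi'\in\Gamma_n(\xi')$ and $\Gamma(\xi)=\Gamma(\xi')$, almost surely
\begin{equation*}
\dist(\xi',\Gamma_n(\xi))\le\dH(\Gamma_n(\xi'),\Gamma(\xi'))+\dH(\Gamma(\xi),\Gamma_n(\xi))\to0.
\end{equation*}
We conclude by Theorem~\ref{thm:criterion} with $Z_n=\Gamma_n$.

For (c), let $D(x,a)$ be the limit of $D_n(x,a)$ along a fixed non-principal ultrafilter.
Applying \ref{T5} to the sets $\{(x,a,t):D_n(x,a)<t\}$ and taking the infimum over $t$ shows that $D$ is definable.
Moreover, $D(x,\cdot)=\dist(\cdot,\Gamma(x))$ for almost every $x$.
Call $x$ and $x'$ equivalent if $D(x,\cdot)=D(x',\cdot)$.
By \ref{T3}, there is a definable map $R:\Omega\to\Omega$ that sends each point to a fixed representative of its class.
The identity $D(x,a)=D(R(x),a)$ gives $\sigma(\Gamma)\subseteq\sigma(R)$.
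Conversely, $R(\xi)=R(\xi')$ almost surely for the pair above, so $R$ is $\sigma(\Gamma)$-measurable by \eqref{eq:pair}.
Thus $\sigma(R)=\sigma(\Gamma)$, which finishes the proof if $q\ge m$.

Suppose that $q<m$, and let $\Omega_0$ be the definable set of points whose $R$-fibre has dimension at most $m-q-1$.
By \ref{T4}, such a fibre meets at most $CN^{m-q-1}$ cubes of $\Q_N$.
For almost every $x$, the numbers $P_R\one_Q(x)$ sum to one and vanish unless $Q$ meets the fibre through $x$.
The Cauchy--Schwarz inequality, part (b) and \eqref{eq:smallball} give
\begin{equation*}
\frac{\lambda(\Omega_0)}{CN^{m-q-1}}\le\sum_{Q\in\Q_N}\|P_R\one_Q\|_2^2=\lim_{n\to\infty}\sum_{Q\in\Q_N}\|P_n\one_Q\|_2^2\le CN^{q-m}.
\end{equation*}
Letting $N\to\infty$ shows that $\Omega_0$ is null.
All fibres outside $\Omega_0$ have dimension at least $m-q$, so $R(\Omega\setminus\Omega_0)$ has dimension at most $q$ by \ref{T1}.
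Each of its cells admits a definable injection into $[0,1]^q$.
Translating the images apart gives a definable injection $\iota:R(\Omega\setminus\Omega_0)\to\R^q$.
We take $Y_*=\iota\circ R$ outside $\Omega_0$ and $Y_*=0$ on $\Omega_0$.
\end{proof}

The limiting fibres need not form a partition, which is why the theorem refers to the $\sigma$-field generated by the map $\Gamma$.
For example, let $Y_n(x)=x$ on $(0,1/2)$ and $Y_n(x)=n(x-1/2)$ on $[1/2,1)$.
Then $\Gamma(x)=\{x,1/2\}$ for every $x<1/2$.

For linear factors, conditioning is continuous on each set of matrices of a given rank.
Every tame family has a finite decomposition of this kind.

\begin{corollary}\label{cor:pieces}
For a tame family $(Y_\theta)_{\theta\in\Theta}$, there is a finite definable partition of $\Theta$ such that the restriction of $\theta\mapsto\sigma(Y_\theta)$ to each piece is continuous.
In particular, if $\Theta=\R^p$, this map is continuous on an open set of full measure.
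\end{corollary}

\begin{proof}
We use induction on $d=\dim\Theta$, the case $d=0$ being trivial.
By \ref{T1}, we may assume that $\Theta$ is open in $\R^d$.
The definable function $(\theta,x,a)\mapsto\dist(a,\Gamma_{Y_\theta}(x))$ is continuous at every point outside a definable null set $E$.
Let $\Theta_0$ be the set of $\theta$ for which the section $E_\theta$ has non-empty interior.
It is definable, and it is null by Fubini's theorem, so the induction hypothesis applies to it.
If $\theta_n\to\theta\notin\Theta_0$, then the distance functions converge for almost every $(x,a)$.
They are $1$-Lipschitz in $a$, so $\Gamma_{Y_{\theta_n}}\to\Gamma_{Y_\theta}$ almost everywhere.
Theorem~\ref{thm:selection}(b) gives $\sigma(Y_{\theta_n})\to\sigma(\Gamma_{Y_\theta})$.
Applied to a constant sequence, it also gives $\sigma(\Gamma_{Y_\theta})=\sigma(Y_\theta)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:selection} and Corollary~\ref{cor:pieces} hold, with the same limits and the same pieces, under any law on $\Omega$ with a density $\varrho$.
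Indeed, the conditional expectation of a bounded $f$ under this law is $P_\A(f\varrho)/P_\A\varrho$.
If $\A_n\to\A$, the numerators and denominators converge in $L^1(\lambda)$, and $P_\A\varrho>0$ almost surely under the new law.
\end{remark}

\section{Applications to optimal stratification}\label{sec:applications}

\subsection{Stability and learning of the criterion}

In this subsection, $G$ is a payoff with $|G|\le1$, defined jointly with a uniform input $\xi$, and we assume that $f(x)\coloneqq\E[G\mid\xi=x]$ belongs to a fixed test class.
Then $J(Y)=\Var(f)-\|f-P_Yf\|_2^2$.
For this quantity, a direct transport argument removes the logarithm in \eqref{eq:twosided}.
The resulting order is exact by Example~\ref{ex:sharp}.

\begin{proposition}
For all members $Y,Y'$ of a tame family and all $\eta\in(0,1/3]$,
\begin{equation*}
|J(Y)-J(Y')|\le C\eta+4\,\lambda\bigl(\dH(\Gamma_Y,\Gamma_{Y'})\ge\eta\bigr).
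\end{equation*}
\end{proposition}

\begin{proof}
Let $H\coloneqq\{\dH(\Gamma_Y,\Gamma_{Y'})<\eta\}$.
By \ref{T3}, choose $s(y)\in H\cap Y^{-1}(y)$ for $y\in Y(H)$, and then choose $T:H\to\Omega$ with
\begin{equation*}
Y'(T(x))=Y'\bigl(s(Y(x))\bigr),\qquad|T(x)-x|<\eta.
\end{equation*}
All these objects are uniformly definable, with $\eta$ as a parameter.
Consider the open set on which $T$ is $C^1$, and a line parallel to a coordinate axis.
By \ref{T2}, the derivative of a coordinate of $T-\Id$ along this line is positive on boundedly many intervals and negative on boundedly many intervals.
Its integral over each of them is at most $2\eta$ in absolute value.
Hence $\int_H\|\partial T-\Id\|\dd\lambda\le C\eta$, where $\|\cdot\|$ is the operator norm.

Let $H_0$ be the open set where $T$ is $C^1$ and $\|\partial T-\Id\|<1/2$, and let $H_1$ consist of the points whose closed $2\eta$-ball lies in $H_0$.
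Markov's inequality, together with \ref{T4} for the boundary of $H_0$, gives $\lambda(H\setminus H_1)\le C\eta$.
If $x,x'\in H_1$ and $T(x)=T(x')$, then $|x-x'|<2\eta$.
The segment between them lies in $H_0$, so $|x-x'|\le|x-x'|/2$.
Thus $T$ is injective on $H_1$.

Write $P_{Y'}f=g'(Y')$ with $|g'|\le1$, and put $\varphi\coloneqq(f-g'(Y'))^2$.
Define $g\coloneqq g'\circ Y'\circ s$ on $Y(H)$ and $g\coloneqq0$ elsewhere.
On $H_1$, we have $(f-g(Y))^2\le\varphi\circ T+4\osc_\eta f$ and $|\det\partial T-1|\le C\|\partial T-\Id\|$.
A change of variables yields
\begin{equation*}
\int_{H_1}(f-g(Y))^2\dd\lambda\le\int_{H_1}(\varphi\circ T)\,|\det\partial T|\dd\lambda+C\eta\le\|f-P_{Y'}f\|_2^2+C\eta.
\end{equation*}
The complement of $H_1$ contributes at most $4\lambda(\Omega\setminus H)+C\eta$.
Since $\|f-P_Yf\|_2\le\|f-g(Y)\|_2$, this bounds $J(Y')-J(Y)$, and we conclude by symmetry.
\end{proof}

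For a fixed factor, fine strata recover $J(Y)$ by martingale convergence \citep[Lemma~2.2]{AC26}.
To learn the factor at a guaranteed rate, we use strata that do so uniformly in $\theta$.
We take the partition of $\R^q$ generated by the images of the grid cubes, whose stratum index is
\begin{equation*}
S_{\theta,N}(x)\coloneqq\{Q\in\Q_N:Y_\theta(x)\in Y_\theta(Q)\}.
\end{equation*}
Given independent copies $(\xi_i,G_i)$, $i=1,\dots,n$, of $(\xi,G)$, let $(\hat\theta,\hat h)$ minimise
\begin{equation*}
\frac1n\sum_{i=1}^n\bigl(G_i-h(S_{\theta,N}(\xi_i))\bigr)^2
\end{equation*}
over $\theta\in\Theta$ and over all maps $h$ from the subsets of $\Q_N$ to $\{j/n:j\in\mathbb Z,\ |j|\le n\}$.
For a given sample, this sum takes finitely many values, and a measurable minimiser exists by \ref{T3}.

\begin{corollary}\label{cor:learning}
Let $(Y_\theta)$ be a tame family and let $6\le N\le n$.
For every $\theta$, the index $S_{\theta,N}$ takes at most $CN^{mq}$ values, and
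\begin{equation}\label{eq:uniform}
0\le J(Y_\theta)-J(S_{\theta,N})\le C\,\frac{\log^mN}{N}.
\end{equation}
Moreover,
\begin{equation*}
\E\Bigl[\sup_{\theta\in\Theta}J(Y_\theta)-J(S_{\hat\theta,N})\Bigr]\le C\biggl(\frac{\log^mN}{N}+\sqrt{\frac{N^{mq}\log n}{n}}\biggr).
\end{equation*}
For $N$ of order $n^{1/(mq+2)}$, the right-hand side is of order $n^{-1/(mq+2)}\log^mn$.
\end{corollary}

\begin{proof}
The number of strata is bounded by \ref{T6}, applied to the $N^m$ sets $Y_\theta(Q)\subseteq\R^q$.
Write $Y=Y_\theta$ and $S=S_{\theta,N}$, and let $(\xi,\xi')$ be a $\sigma(S)$-pair.
The cube containing $\xi'$ belongs to $S(\xi')=S(\xi)$, so $\dist(\xi',\Gamma_Y(\xi))\le1/N$.
Since $\sigma(S)\subseteq\sigma(Y)$, we have $J(Y)-J(S)=\|(\Id-P_S)P_Yf\|_2^2\le2\|(\Id-P_S)P_Yf\|_1$.
Thus \eqref{eq:uniform} follows from \eqref{eq:master} with $\eta=2/N$.

The risk $\E[(G-h(S_{\theta,N}(\xi)))^2]$ is at least $\Var(G)-J(S_{\theta,N})$, and the best admissible $h$ attains this value up to $n^{-2}$.
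By \ref{T6}, applied to the $nN^m$ sets $\{\theta:Y_\theta(\xi_i)\in Y_\theta(Q)\}$, the vector $(S_{\theta,N}(\xi_i))_{i\le n}$ takes at most $C(nN^m)^p$ values as $\theta$ varies.
Each of them gives at most $(2n+1)^{CN^{mq}}$ vectors of predictions.
Symmetrisation and the maximal inequality for finite classes \citep[Section~3]{BBL05} bound the expected uniform deviation of the empirical risk from the risk by $C(N^{mq}\log n/n)^{1/2}$.
The excess risk of the minimiser is at most twice the uniform deviation, and \eqref{eq:uniform} completes the proof.
\end{proof}

Since $J(Y_{\hat\theta})\ge J(S_{\hat\theta,N})$, the learned factor itself satisfies the same bound.

\subsection{Optimal factors in continuous time}\label{sec:wiener}

We finally consider the setting of \citet{AC26}.
There, $M$ is a continuous local martingale with deterministic covariation, $\Lambda^2$ is the separable Hilbert space of deterministic integrands, and $\I(h)=\int_0^1h(t)^\top\dd M_t$.
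We use only that $\I:\Lambda^2\to L^2(\Prob)$ is a linear isometry whose values are centred Gaussian.
Fix a finite $k\le\dim\Lambda^2$ and a tame family $(\varphi_\theta)$ of maps $\R^k\to\R^q$.
With $\I$ acting coordinatewise, the admissible factors are
\begin{equation*}
\mathcal Y\coloneqq\bigl\{\varphi_\theta(c+\I(F)):\theta\in\Theta,\ c\in\R^k,\ F\in(\Lambda^2)^k\bigr\}.
\end{equation*}
The integrands are unrestricted, so this class is in general infinite-dimensional.
Every $Y\in\mathcal Y$ can be written as $\psi(\I(U))$, where $U$ is an orthonormal $k$-tuple and $\psi$ belongs to the tame family
\begin{equation*}
\Psi\coloneqq\{x\mapsto\varphi_\theta(c+Ax):\theta\in\Theta,\ c\in\R^k,\ A\in\R^{k\times k}\}.
\end{equation*}
The results of Section~\ref{sec:convergence} apply to $\Psi$ under the standard Gaussian measure $\gamma$ on $\R^k$.

The following standard consequence of Gaussian regression handles the lack of compactness of the integrands.
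Let orthonormal $k$-tuples $U_n$ converge weakly to $V$, so that the Gram matrix of $V$ satisfies $\Sigma_V\le\Id$.
On an extension of the probability space, let $\chi\sim\mathcal N(0,\Id-\Sigma_V)$ be independent of the original space.
For $Z\in L^2(\Prob)$, put
\begin{equation*}
T_nZ(x)\coloneqq\E[Z\mid\I(U_n)=x],\qquad TZ(x)\coloneqq\E[Z\mid\I(V)+\chi=x].
\end{equation*}

\begin{lemma}\label{lem:regression}
For every $Z\in L^2(\Prob)$, we have $T_nZ\to TZ$ in $L^2(\gamma)$.
\end{lemma}

\begin{proof}
All these operators are contractions into $L^2(\gamma)$, and their values are unchanged if $Z$ is replaced by its conditional expectation given $\sigma(\I(h):h\in\Lambda^2)$.
The variables $e^{i\I(h)}$ span a dense subspace of the corresponding complex $L^2$ space \citep[Chapter~2]{Janson97}.
For $Z=e^{i\I(h)}$, let $a_n\in\R^k$ be the vector of inner products of $h$ with the entries of $U_n$.
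Then $T_nZ(x)=\exp(ia_n^\top x-\frac12(\|h\|^2-a_n^\top a_n))$, and $TZ$ is given by the same formula with $a=\lim_na_n$.
Bounded convergence completes the proof.
\end{proof}

\begin{theorem}\label{thm:wiener}
Let $\mathcal Y$ be as above, with $k$ and the tame family $(\varphi_\theta)$ fixed.
\begin{enumerate}[(a)]
\item If $Y_n\in\mathcal Y$ converge in probability to a random vector $Y$ with a Lebesgue density on $\R^q$, then $\E[Z\mid\sigma(Y_n)]\to\E[Z\mid\sigma(Y)]$ in $L^2(\Prob)$ for every $Z\in L^2(\Prob)$.
\item For every $G\in L^2(\Prob)$, there are an orthonormal $k$-tuple $U$ and a definable map $\psi_*:\R^k\to\R^q$ such that $Y_*\coloneqq\psi_*(\I(U))$ satisfies
\begin{equation*}
J(Y_*)=\sup_{Y\in\mathcal Y}J(Y),
\end{equation*}
and $\sigma(Y_*)$ is a limit of $\sigma$-fields generated by members of $\mathcal Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), it suffices to prove convergence along a further subsequence of any subsequence.
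Write $Y_n=\psi_n(\zeta_n)$ with $\psi_n\in\Psi$ and $\zeta_n=\I(U_n)\sim\gamma$.
We may assume that $U_n$ converges weakly.
By Lemma~\ref{lem:osc}, applied to the coordinates of $\Phi\circ\psi_n$, we may also assume that $\psi_n$ converges $\gamma$-almost everywhere to a map $\psi$ with values in $[-\infty,\infty]^q$.
The law of $\psi$ under $\gamma$ is the law $\nu$ of $Y$, so $\psi$ is almost everywhere finite and has a density.
Corollary~\ref{cor:density} and Lemma~\ref{lem:regression} give
\begin{equation*}
P_{\psi_n}T_nZ\to P_\psi TZ=g\circ\psi\qquad\text{in }L^2(\gamma)
\end{equation*}
for some $g\in L^2(\nu)$.
Since $\E[Z\mid\sigma(Y_n)]=(P_{\psi_n}T_nZ)(\zeta_n)$, its $L^2$-distance from $g(\psi(\zeta_n))$ tends to zero.
The variables $\psi(\zeta_n)$ all have law $\nu$ and converge to $Y$ in probability.
Approximating $g$ in $L^2(\nu)$ by bounded continuous functions, we obtain $\E[Z\mid\sigma(Y_n)]\to g(Y)$ in $L^2(\Prob)$.
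For bounded continuous $h$, we pass to the limit in $\E[Zh(Y_n)]=\E[\E[Z\mid\sigma(Y_n)]\,h(Y_n)]$, which identifies $g(Y)$ as $\E[Z\mid\sigma(Y)]$.

For (b), let $Y_n=\psi_n(\I(U_n))$ be a maximising sequence with $U_n\to V$ weakly, and put $\widetilde Y_n\coloneqq\psi_n(\I(V)+\chi)$.
By Lemma~\ref{lem:regression},
\begin{equation*}
J(Y_n)=\Var_\gamma(P_{\psi_n}T_nG)=\Var_\gamma(P_{\psi_n}TG)+o(1)=J(\widetilde Y_n)+o(1).
\end{equation*}
Write $\E[G\mid\sigma(\widetilde Y_n)]=g_n(\widetilde Y_n)$.
As $\chi$ is independent of $(G,\I(V))$, Fubini's theorem provides $c_n\in\R^k$ such that $Y_n'\coloneqq\psi_n(\I(V)+c_n)$ satisfies
\begin{equation*}
\E\bigl[(G-g_n(Y_n'))^2\bigr]\le\E\bigl[(G-g_n(\widetilde Y_n))^2\bigr].
\end{equation*}
Then $Y_n'\in\mathcal Y$ and $J(Y_n')\ge J(\widetilde Y_n)$, so $(Y_n')$ is again maximising.
Choose an orthonormal $k$-tuple $U$ whose span contains the entries of $V$.
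Then $Y_n'=\psi_n'(\I(U))$ with $\psi_n'\in\Psi$.
By Theorem~\ref{thm:selection}, $\sigma(\psi_n')\to\sigma(\psi_*)$ along a subsequence, for a definable $\psi_*:\R^k\to\R^q$.
Conditioning first on $\I(U)$ shows that $\sigma(Y_n')\to\sigma(Y_*)$, and hence $J(Y_n')\to J(Y_*)$.
\end{proof}

\begin{remark}
Let $k=q$ and let $\varphi_\theta$ be the identity.
Part (a) then contains the non-degenerate case of \citet[Theorem~3.4]{AC26}.
In the proof of (b), every $Y_n'$ is a function of $\I(U)\in\mathcal Y$, so $\I(U)$ is itself optimal.
The supremum over non-degenerate Gaussian factors in \citet[Corollary~3.8]{AC26} is therefore attained for every square-integrable payoff.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a tame family on a finite-dimensional sample space, conditioning is controlled by the position of the fibres.
This gives an exact criterion for continuity, a convergent subsequence for every sequence of factors, and a description of all limits.
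For stratification, it gives a learning rate for bounded Lipschitz or definable payoffs, and an optimal factor in the closure of any fixed tame architecture applied to finitely many Wiener integrals.

Several questions remain.
We do not know whether the logarithm in Theorem~\ref{thm:fibre} can be removed.
Our constants are not explicit, and the exponent in Corollary~\ref{cor:learning} deteriorates with the dimension.
That corollary concerns a global empirical minimiser, and does not address the convergence of gradient methods.
Finally, using a nonlinear factor in a pricing algorithm requires the stratum probabilities and an efficient conditional sampler, which we have not constructed.

\end{document}
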